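# Assigning Individual Risks in Exact SIR Processes on Networks: A Sharp Spectral Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the infection probabilities of the individual nodes in the exact stochastic susceptible-infected-removed (SIR) process determine their infection rates, and whether rates meeting prescribed probabilities can be computed. The graph, the initially infected nodes and the laws of the infectious periods are given. Let $\rho$ be the spectral radius of the next-generation matrix. We prove that an allocation of rates with $\rho\le 1$ shares its infection probabilities with no other allocation. For Markovian processes with polynomially bounded rates and $\rho$ bounded below one, we solve the assignment problem to inverse-polynomial accuracy in randomized polynomial time. Both results are sharp in the worst case. For every $\alpha>0$, there is an undirected Markovian network on which two different allocations with $\rho<1+\alpha$ give every node exactly the same infection probability, and the assignment problem restricted to $\rho\le 1+\alpha$ is PPAD-hard.

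## I. Introduction

Convex optimization is a standard tool for distributing protection over a contact network [2]. Ogura and Preciado [1] brought it to the exact SIR process, with and without isolation. They bound the expected number of infections by a positive linear system and tune the rates by a geometric program. Their bound requires the linear system to be stable, that is, $\rho<1$.

The expected number of infections is the sum of the *risks* of the nodes, where the risk of a node is its probability of ever being infected. A planner may need to control the summands, because different people can tolerate different risks. This raises the following question: *if every node is to receive just enough protection to meet its own tolerance, is the allocation well defined, and can it be found?* In the mean-field model, the risks always determine the rates, because the final-size equations can be solved for them node by node. In the exact process the risks satisfy no such closed equations.

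Earlier work mostly treats the forward map from rates to risks. Its exact evaluation is NP-hard in a discrete-time SIR model [3], and message passing approximates it on tree-like graphs [4]. Lokhov [5] uses message passing to fit transmission parameters to observed infection times. In game theory, Acemoglu et al. [6] study equilibrium protection against percolation contagion, and Bramoullé et al. [7] give a spectral condition for uniqueness when best replies are linear. Papadimitriou and Peng [8] prove PPAD-hardness for public goods games on directed graphs. To our knowledge, the invertibility of the exact risk map has not been studied.

We show that its worst-case threshold is exactly the stability boundary in [1]. On every graph and for arbitrary infectious periods of finite mean, an allocation with $\rho\le1$ is determined by its risks (Theorem 3.2). If $\rho<1$, a monotone simulation-based procedure matches these risks to any accuracy (Theorem 3.4). Arbitrarily close above one, uniqueness can fail (Theorem 5.3) and the computation is PPAD-hard (Theorem 5.4).

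Section II describes the model and states the problem. Section III treats preventive resources, and Section IV gives a dual uniqueness theorem for isolation. Section V constructs the examples above the threshold.

### A. Mathematical Preliminaries

Vector inequalities are entrywise, and $\wedge$ and $\vee$ denote the entrywise minimum and maximum. We write $\mathbf 1$ for the all-ones vector and $\rho(T)$ for the spectral radius of $T$. If $0\le T\le T'$ and $\rho(T')<1$, then $I\le (I-T)^{-1}\le(I-T')^{-1}$.

The conclusion of the next lemma is the $P$-function property of Moré and Rheinboldt [10]. Its hypothesis is a nonlinear version of the hidden $Z$-matrix structure of Mangasarian [11] and Pang [12].

**Lemma 1.1.** *Let $F:(0,\infty)^k\to\mathbb R^k$ be nondecreasing, with $F_i$ strictly increasing in the $i$th argument. Let $\theta\ne\theta'$ and $\theta^0=\theta\wedge\theta'$. Suppose that a matrix $T\ge0$ with $\rho(T)<1$ has the following property: for every $\tilde\theta\ge\theta^0$, the vector $u=F(\tilde\theta)-F(\theta^0)$ satisfies $u_i\le(Tu)_i$ whenever $\tilde\theta_i=\theta^0_i$. Then*
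$$(\theta_i-\theta_i')\,\bigl(F_i(\theta)-F_i(\theta')\bigr)>0\quad\text{for some } i .$$

*Proof.* Suppose not. Put $u=F(\theta)-F(\theta^0)$, $u'=F(\theta')-F(\theta^0)$ and $w=u\vee u'$. All three are nonnegative.

If $\theta_i<\theta_i'$, then $u_i\ge u_i'$ and $\theta_i=\theta^0_i$, so $w_i=u_i\le(Tu)_i\le(Tw)_i$. The case $\theta_i>\theta_i'$ is symmetric. If $\theta_i=\theta_i'$, the hypothesis applies to both $u_i$ and $u_i'$.

Hence $0\le w\le Tw$, which forces $w=0$. Strict monotonicity then gives $\theta=\theta^0=\theta'$, a contradiction. ∎

Section V uses three known results.

**(K1) Threshold theorem** [15, Ch. 4]. Consider the Markovian SIR epidemic on a complete graph of $N$ nodes, with recovery rate $1$ and infection rate $(r+o(1))/N$, where $r>1$. If the number of initial infectives tends to infinity and is $o(N)$, the fraction ever infected tends in probability to the positive root $\phi(r)$ of $\phi=1-e^{-r\phi}$. This case lies, by monotonicity, between those of a fixed number and a fixed fraction of initial infectives. The function $\phi$ is smooth, with $\phi'>0$.

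**(K2) Brouwer degree** [16]. The degree is stable under small uniform perturbations. An injective continuous map from a connected open subset of $\mathbb R^k$ to $\mathbb R^k$ has local degree $+1$ everywhere or $-1$ everywhere.

**(K3) Pure-Circuit** [9, Theorem 2.1]. The following problem is PPAD-complete. We are given variables and gates, where each gate involves three distinct variables and each variable is an output of exactly one gate. We must assign values in $\{0,1,\bot\}$ so that:

- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate, which has one input and two outputs, has at least one output in $\{0,1\}$. If its input is in $\{0,1\}$, both outputs equal it.

## II. SIR Model and Individual Risks

### A. The Model

Let $\mathcal G$ be an undirected graph with node set $\mathcal V$, $|\mathcal V|=n$, and adjacency matrix $A=[a_{ij}]$. The initially infected nodes are called *seeds*, and the other nodes form the nonempty set $\mathcal U$. We assume that every component contains a seed.

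A susceptible node $i$ is infected at rate $\beta_i>0$ by each infected neighbor. An infected node $j$ is removed after a time $Z_j>0$. These times are independent and have finite means $m_j$. The process is *Markovian* if each $Z_j$ is exponential with rate $\delta_j$. The model with isolation in [1] has $Z_j=\min(X_j,Y_j)$, where $X_j$ is exponential and $Y_j$ is an independent isolation time.

We use the standard percolation description [14]. Take independent unit exponential variables $\omega_{ji}$, one for each ordered pair of neighbors. Draw an *arc* $j\to i$ when $\omega_{ji}\le\beta_iZ_j$. The nodes ever infected are those reachable from the seeds along arcs.

For $i\in\mathcal U$, let $x_i(\beta)$ be the probability that $i$ is reachable. The map $x$ is continuous and nondecreasing, and the objective of [1] is $\lambda=\sum_{i\in\mathcal U}x_i$. Conditioning on all variables except the $\omega_{ji}$ with head $i$ gives
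$$x_i(\beta)=\mathbb E\bigl[1-e^{-\beta_iW_i}\bigr],\qquad W_i=\sum_{j\in\mathcal V}a_{ij}Z_j\,1\{j\text{ is reachable in }\mathcal G-i\}.\tag{1}$$
The variable $W_i$ does not depend on $\beta_i$ and is positive with positive probability. Thus $x_i$ is strictly increasing in $\beta_i$.

Define the next-generation matrix and its spectral radius by
$$Q(\beta)=[\beta_ia_{ij}m_j]_{i,j\in\mathcal U},\qquad \rho(\beta)=\rho(Q(\beta)).$$
A diagonal similarity turns $Q(\beta)$ into the symmetric matrix
$$\bigl[a_{ij}\sqrt{\beta_im_i\beta_jm_j}\,\bigr]_{i,j\in\mathcal U}.\tag{2}$$
In the Markovian case, the main constraint of the geometric program in [1], restricted to $\mathcal U$, reads
$$v^\top Q(\beta)+\mathbf 1^\top<v^\top,\qquad v>0.\tag{3}$$
Such a vector $v$ exists if and only if $\rho(\beta)<1$.

For comparison, the mean-field risks satisfy $-\log(1-x_i)=\beta_i\sum_ja_{ij}m_jx_j$, with $x_j=1$ at the seeds. They determine $\beta$ whatever the value of $\rho(\beta)$.

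### B. The Assignment Problem

**Problem 2.1 (Risk assignment).** Given intervals $[\underline\beta_i,\bar\beta_i]\subset(0,\infty)$ and tolerances $y_i\in[0,1]$ for $i\in\mathcal U$, find $\beta$ with $\underline\beta\le\beta\le\bar\beta$ such that
$$\beta_i>\underline\beta_i\ \Rightarrow\ x_i(\beta)\le y_i+\varepsilon,\qquad \beta_i<\bar\beta_i\ \Rightarrow\ x_i(\beta)\ge y_i-\varepsilon.\tag{4}$$
We call such a $\beta$ an *$\varepsilon$-solution*, and a *solution* when $\varepsilon=0$.

In a solution, a node exceeds its tolerance only if it is fully protected, and no node receives protection that it does not need. A solution always exists: apply Brouwer's theorem to the projection of $\beta+y-x(\beta)$ onto the box. Every allocation $\beta$ in the box is a solution for the tolerances $y=x(\beta)$.

## III. Risk Assignment below the Threshold

The risks obey no closed equations, but their increments obey a closed inequality.

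**Proposition 3.1.** *Let $T_{ij}=a_{ij}\,\mathbb E[1-e^{-\beta_iZ_j}]$. If $\beta\le\beta'$ and $\beta_i=\beta_i'$, then $u=x(\beta')-x(\beta)$ satisfies*
$$u_i\le\sum_{j\in\mathcal U}T_{ij}u_j\le (Q(\beta)u)_i .$$

*Proof.* Use the same variables $Z$ and $\omega$ for both allocations. Let $\mathcal D_j$ be the event that $j$ is reachable under $\beta'$ but not under $\beta$. It has probability $u_j$, and it is empty for a seed.

On $\mathcal D_i$, let $j\to i$ be the last arc of a path reaching $i$ under $\beta'$. Since $\beta_i=\beta_i'$, this arc is also present under $\beta$. Hence $\mathcal D_j$ occurs.

Whether $j$ is reachable does not depend on the arcs leaving $j$. So $\mathcal D_j$ is independent of the arc $j\to i$, which has probability $T_{ij}$. A union bound gives the first inequality, and $1-e^{-t}\le t$ gives the second. ∎

**Theorem 3.2.** *If $\beta\ne\beta'$ and $\rho(\beta\wedge\beta')\le1$, then*
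$$(\beta_i-\beta_i')\,\bigl(x_i(\beta)-x_i(\beta')\bigr)>0\quad\text{for some }i\in\mathcal U.$$
*In particular, if $\rho(\beta)\le1$, then no other allocation has the risk vector $x(\beta)$. If such a $\beta$ solves Problem 2.1, it is the only solution.*

*Proof.* Form the matrix $T$ on $\mathcal U$ at $\beta^0=\beta\wedge\beta'$. Since $1-e^{-t}<t$ for $t>0$, there is $c<1$ with $T\le c\,Q(\beta^0)$. Thus $\rho(T)<1$, and Lemma 1.1 applies by (1) and Proposition 3.1.

If $\rho(\beta)\le1$, then $\rho(\beta\wedge\beta')\le1$ for every $\beta'$, which gives the second claim. Finally, if $\beta$ and $\beta'$ are solutions and $\beta_i<\beta_i'$, then $x_i(\beta)\ge y_i\ge x_i(\beta')$. The case $\beta_i>\beta_i'$ is symmetric, so none of the products is positive, and $\beta=\beta'$. ∎

Nothing is assumed about $\rho(\beta')$. An allocation satisfying (3) is therefore identified by its risks even among supercritical competitors.

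We turn to computation. Suppose that Problem 2.1 has a solution $\beta^*$ with $\rho(\beta^*)<1$, and that we know a number
$$\Theta\ge\mathbf 1^\top(I-Q(\beta^*))^{-1}\mathbf 1 .\tag{5}$$
For example, $\Theta=\mathbf 1^\top v$ works if $v$ satisfies (3) at $\beta^*$ or at $\bar\beta$. Note that $\Theta\ge|\mathcal U|$. Put
$$L=\max\Bigl\{1,\ \max_{i\in\mathcal U}\bar\beta_i\sum_{j\in\mathcal V}a_{ij}m_j\Bigr\},\qquad h=\frac1{2L\Theta}.$$

We encode (4) by a normal map [13]. Let $\mathrm{pr}_i$ be the projection of $\mathbb R$ onto $[\underline\beta_i/\bar\beta_i,1]$. For $s\in\mathbb R^{\mathcal U}$ define
$$\beta_i(s)=\bar\beta_i\,\mathrm{pr}_i(s_i),\qquad e_i(s)=x_i(\beta(s))-y_i+s_i-\mathrm{pr}_i(s_i),$$
$$f(s)=\bigl(I-Q(\beta(s))\bigr)e(s).$$
The map $e$ is nondecreasing. The quantity $f_i$ compares the excess $e_i$ of node $i$ with those of its neighbors.

With $\psi=(I-Q(\underline\beta))^{-1}\mathbf 1$, put
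$$s^0_i=\underline\beta_i/\bar\beta_i+y_i-\psi_i,\qquad s_i^*=\beta_i^*/\bar\beta_i+y_i-x_i(\beta^*).$$
We have $\psi\ge\mathbf 1$ and $\mathbf 1^\top\psi\le\Theta$. Hence $\beta(s^0)=\underline\beta$ and $e(s^0)=x(\underline\beta)-\psi$. By (4), $\beta(s^*)=\beta^*$. It follows that
$$e(s^0)\ge-\Theta\mathbf 1,\quad f(s^0)\le0,\quad e(s^*)=f(s^*)=0,\quad s^0\le s^*,\quad \mathbf 1^\top(s^*-s^0)\le2\Theta .\tag{6}$$

**Proposition 3.3.** *The map $\Phi(s)=s-hf(s)$ is nondecreasing on $\{s\ge s^0\}$.*

*Proof.* Raise one coordinate $s_k$ by $t>0$, and let $u$ be the resulting change in $x$.

Let $i\ne k$. Row $i$ of $Q$ is unchanged, $e_i$ rises by $u_i$, and each $e_j$ rises by at least $u_j$. By Proposition 3.1, $f_i$ does not increase.

Now consider $f_k=e_k-\beta_k\sum_{j\in\mathcal U}a_{kj}m_je_j$. By (1) and $\bar\beta_k\mathbb E W_k\le L$, the term $e_k$ rises by at most $Lt$. The $e_j$ do not decrease and are at least $-\Theta$, so the subtracted term falls by at most $L\Theta t$. Hence $f_k$ rises by at most $2L\Theta t=t/h$. ∎

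The procedure is as follows. Set $\zeta=\varepsilon/(3\Theta)$, start from $s=s^0$, and repeat:

1. Simulate outbreaks to estimate every $x_i(\beta(s))$ within $\zeta/(2L)$. This gives an estimate $\hat f$ with $\|\hat f-f(s)\|_\infty\le\zeta$.
2. Add $h\zeta$ to every $s_i$ with $\hat f_i<-2\zeta$. If there is no such $i$, return $\beta(s)$.

**Theorem 3.4.** *Suppose that Problem 2.1 has a solution $\beta^*$ with $\rho(\beta^*)<1$, and let $\Theta$ satisfy (5). Let $\varepsilon,\varphi\in(0,1/2]$. With probability at least $1-\varphi$, the procedure stops after*
$$O\!\left(L^3\Theta^5\varepsilon^{-3}\log\frac{L\Theta}{\varepsilon\varphi}\right)$$
*simulated outbreaks and returns an $\varepsilon$-solution $\beta\le\beta^*$ with $\|x(\beta)-x(\beta^*)\|_1\le\varepsilon$.*

*Proof.* Assume first that all estimates are accurate. We claim that $s^0\le s\le s^*$ and $f(s)\le0$ throughout. This holds initially by (6).

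A coordinate is raised only if $f_i(s)<-\zeta$, so the next point $s^+$ satisfies $s\le s^+\le\Phi(s)$. Proposition 3.3 gives $s^+\le\Phi(s^*)=s^*$ and $\Phi(s^+)\ge\Phi(s)\ge s^+$. The latter says that $f(s^+)\le0$, which proves the claim.

By (6), there are at most $1+2\Theta/(h\zeta)=1+12L\Theta^3/\varepsilon$ rounds. At the end, $-3\zeta\mathbf 1\le f(s)\le0$ and $\beta(s)\le\beta^*$. Therefore
$$0\le-e(s)\le3\zeta\,(I-Q(\beta^*))^{-1}\mathbf 1,$$
and $\|e(s)\|_1\le\varepsilon$.

The quantity $s_i-\mathrm{pr}_i(s_i)$ is nonnegative when $\beta_i(s)>\underline\beta_i$ and nonpositive when $\beta_i(s)<\bar\beta_i$. This gives (4). It is also nondecreasing in $s_i$, so
$$0\le x(\beta^*)-x(\beta(s))\le e(s^*)-e(s)=-e(s).$$

Finally, by Hoeffding's inequality and a union bound over nodes and rounds, $O(L^2\zeta^{-2}\log(L\Theta/(\varepsilon\varphi)))$ outbreaks per round suffice. ∎

Let $\mathcal M(\bar\rho)$ be the class of Markovian instances with rational data in which all $\delta_i,\underline\beta_i,\bar\beta_i$ lie in $[1/n,n]$ and $\rho(\bar\beta)\le\bar\rho$.

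**Corollary 3.5.** *For fixed $\bar\rho<1$, an $\varepsilon$-solution of any instance in $\mathcal M(\bar\rho)$ can be found in randomized time polynomial in the input size and $1/\varepsilon$.*

*Proof.* We have $L\le n^3$. The similarity leading to (2) has diagonal entries $\sqrt{\beta_i\delta_i}\in[1/n,n]$, so $\Theta=\lceil n^3/(1-\bar\rho)\rceil$ satisfies (5). The iterates lie on a fixed rational grid, and each outbreak is simulated through at most $2n$ jumps. ∎

## IV. Uniqueness of Isolation Times

Section III allows isolation but treats it as fixed. Isolating a node faster does not change that node's own risk. It does change the harm that the node causes, which suggests a dual statement.

Fix $\beta$ on all of $\mathcal V$, and assume that every node has a neighbor. Let $Z_i=\min(X_i,\gamma_iY_i^\circ)$, where $Y_i^\circ>0$ has a fixed law and $\gamma_i>0$ is the design variable. This includes the Erlang isolation times used in [1]. Let $\lambda_i(\gamma)$ be the value of $\lambda$ when $i$ is the only seed, and put $Q^{\mathcal V}(\gamma)=[\beta_ia_{ij}m_j]_{i,j\in\mathcal V}$.

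**Proposition 4.1.** *Let $T$ be as in Proposition 3.1, formed on $\mathcal V$ at $\gamma$. If $\gamma\le\gamma'$ and $\gamma_i=\gamma_i'$, then*
$$\lambda_i(\gamma')-\lambda_i(\gamma)\le\sum_jT_{ji}\bigl(\lambda_j(\gamma')-\lambda_j(\gamma)\bigr).$$

*Proof.* Use the same $X$, $Y^\circ$ and $\omega$ for both designs, and fix $t\ne i$. Let $\mathcal A_j$ be the event that $j$ reaches $t$ in $\mathcal G-i$ under $\gamma'$. Let $\mathcal B_j$ be the event that $j$ does not reach $t$ in $\mathcal G$ under $\gamma$.

The arcs leaving $i$ are the same in both designs. So if $i$ reaches $t$ under $\gamma'$ only, then $\{i\to j\}\cap\mathcal A_j\cap\mathcal B_j$ occurs for some $j$.

Condition on the variables that determine the arcs leaving the other nodes. This decides $\mathcal A_j$. In the independent variables $Z_i$ and $(-\omega_{ik})_k$, the event $\{i\to j\}$ is increasing and $\mathcal B_j$ is decreasing. Such events are negatively correlated by Harris's inequality [17]. Hence
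$$\Pr(\{i\to j\}\cap\mathcal A_j\cap\mathcal B_j)\le T_{ji}\Pr(\mathcal A_j\cap\mathcal B_j)\le T_{ji}\Pr(j\text{ reaches }t\text{ under }\gamma'\text{ only}).$$
Summing over $j$ and $t$ completes the proof. ∎

**Theorem 4.2.** *If $\rho(Q^{\mathcal V}(\gamma))\le1$ and $\lambda_i(\gamma')=\lambda_i(\gamma)$ for all $i$, then $\gamma'=\gamma$.*

*Proof.* Each $\lambda_i$ is nondecreasing in $\gamma$. A neighbor $t$ of $i$ is reached from $i$ with probability $\mathbb E[1-e^{-Z_iW}]$, where
$$W=\sum_ja_{ij}\beta_j1\{j\text{ reaches }t\text{ in }\mathcal G-i\}\ge\beta_t .$$
Raising $\gamma_i$ leaves $W$ unchanged and raises $Z_i$ with positive probability. So $\lambda_i$ is strictly increasing in $\gamma_i$.

As in Theorem 3.2, the matrix $T$ formed at $\gamma\wedge\gamma'$ has $\rho(T)<1$. Apply Lemma 1.1 with $T^\top$, using Proposition 4.1. ∎

We do not claim that the constant one is optimal in Theorem 4.2.

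## V. Examples above the Threshold

All processes in this section are Markovian, and $\alpha\in(0,1]$ is fixed. We first show that a barely supercritical clique can act as a reliable one-way link. We then use such links to build feedback loops of large gain.

### A. One-Way Links in Undirected Graphs

A *scheme* is a random directed graph of the following form. Its nodes are partitioned into *chains*, which are directed paths of at most four nodes, each starting at a seed. The chain arc into a non-seed node $j$ is present with probability $p_j$, independently of the others. There are also *wires*, which are arcs between distinct non-seed nodes and are always present.

Let $\hat x_j$ be the probability that $j$ is reachable from the seeds, and let $\sigma$ be the total number of nodes and wires.

For an integer $\tau\ge4$, put $\nu=\tau^5$ and $N=\nu^4$. Assume that $p_j\in[1/\tau,4/5]$ for all $j$. We build an undirected network $\mathcal G_\tau$ as follows.

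- Each chain arc becomes an edge. A node $j$ at position $\ell\in\{0,1,2,3\}$ of its chain has $\delta_j=\tau^\ell$. If $\ell\ge1$, it has $\beta_j=\tau^{\ell-1}p_j/(1-p_j)$.
- Each wire $(g,h)$ becomes a clique of $N$ new nodes with recovery rate $\nu^3$. All of them are adjacent to $h$. Exactly $\nu^2$ of them, the *entry nodes*, are also adjacent to $g$.
- A clique node $k$ has infection rate $r_k/\nu$, where $r_k=r'$ for entry nodes and $r_k=r$ otherwise. Each wire has its own parameters $r,r'\in[1+\alpha/4,\,1+\alpha/2]$.

The non-seed nodes of the scheme satisfy
$$1\le\delta_j\le\tau^3,\qquad \tau^{-1}\le\beta_j\le\tau^3,\qquad \beta_j/\delta_j\le4/\tau.\tag{7}$$

**Proposition 5.1.** *There is a constant $C_\alpha\ge1$, depending only on $\alpha$, with the following properties.*

*(a) If $\tau\ge C_\alpha\sigma$, then $\rho(\beta)<1+\alpha$.*

*(b) Every non-seed node $j$ of the scheme satisfies $|x_j-\hat x_j|\le C_\alpha\sigma/\tau$.*

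*(c) Fix the scheme and all $p_j,r,r'$. As $\tau\to\infty$, a node $k$ in the clique of a wire $(g,h)$ satisfies $x_k\to\hat x_h\,(1-e^{-r_k\phi(r)})$.*

*Proof.* (a) In the matrix (2), the entries within cliques are at most $(1+\alpha/2)/N$. They form a block-diagonal matrix of norm at most $1+\alpha/2$.

By (7), each chain edge has squared entry at most $16/\tau^2$. Each wire has at most $2N$ edges to $g$ and $h$, with squared entries at most $6/(\tau N)$. So the rest of the matrix has Frobenius norm $O(\sqrt{\sigma/\tau})$, which proves (a).

(b) The forward arc into a node $j$ at position $\ell$ has probability $\beta_j/(\beta_j+\tau^{\ell-1})=p_j$. These arcs have distinct tails and are therefore independent. We use them as the chain arcs of the scheme.

Put $c=\alpha/16$. We bound five kinds of bad events, the last four for each wire $(g,h)$.

1. *A given chain edge carries a backward arc into a non-seed node.* This has probability at most $4\tau^{\ell-1}/\tau^{\ell+1}=4/\tau^2$.

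2. *Some entry node has an arc to $g$.* This has probability at most $\nu^2\tau^3/\nu^3=\tau^{-2}$.

3. *Node $g$ has arcs to fewer than $\tau$ entry nodes.* Each of its first $\tau$ new contacts with entry nodes occurs at rate at least $(\nu^2-\tau)/\nu\ge\nu/2$, while it recovers at rate at most $\tau^3$. The probability is thus at most $2\tau^4/\nu=2/\tau$.

4. *Node $g$ has at least $\tau$ such arcs, but the epidemic that they start inside the clique infects fewer than $cN$ nodes.* Until $cN$ nodes have been infected, the ratio of the total infection rate to the total recovery rate is at least $(1-c)(1+\alpha/4)\ge1+\alpha/8$. By gambler's ruin, the probability is at most $(1+\alpha/8)^{-\tau}\le8/(\alpha\tau)$.

5. *That epidemic infects at least $cN$ nodes, none of which has an arc to $h$.* Then at least $cN$ recoveries occur before any contact with $h$. The rates of these two kinds of events are always in the ratio $\nu^3:\beta_h$. So the probability is at most $(1+\beta_h/\nu^3)^{-cN}\le\tau/(c\nu)$.

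Suppose that no bad event occurs. Then every wire $(g,h)$ is realized by a path from $g$ to $h$. Moreover, a path can enter its clique only from $g$ or $h$, and can leave only to $h$. Hence the same scheme nodes are reachable in $\mathcal G_\tau$ and in the scheme. A union bound proves (b).

(c) We use (1). Delete $k$; the bad events still have total probability $o(1)$. Outside them, no node of the clique is infected unless $h$ is reachable in the scheme.

If $h$ is reachable, the infected part of the clique lies between two sets $D^-\subseteq D^+$. The set $D^-$ is reached within the non-entry nodes from the out-neighbors of $h$. The set $D^+$ is reached within the clique from the out-neighbors of $h$ together with all entry nodes.

With probability tending to one, $h$ has between $\tau$ and $N/\tau$ out-neighbors among the non-entry nodes. The lower bound follows as in item 3. The upper bound follows from Markov's inequality, since the mean is at most $2N/\nu$.

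Conditionally on the arcs leaving $h$, (K1) therefore applies to both sets and gives $|D^\pm|/N\to\phi(r)$ in probability. If we explore either set one node at a time, the successive variables $\nu^3Z_j$ are independent unit exponentials. The law of large numbers gives
$$\nu^{-1}\sum_{j\in D^\pm}Z_j\to\phi(r)\quad\text{in probability.}$$
Also $(Z_g+Z_h)/\nu\to0$ in probability. Hence $W_k/\nu-\phi(r)\,1\{h\text{ is reachable in the scheme}\}$ tends to zero in probability, and (1) gives the claim. ∎

### B. A Scheme with Large Feedback

Let $H$ be a directed graph without loops or parallel arcs, with in-degrees $\Delta_v\in\{1,2\}$. Fix an integer $d\ge2$ and numbers $\mu,q\in(0,1)$.

For each vertex $v$, create a node $\mathsf a_v$, a set $B_v$ of $d$ nodes, and a node $\mathsf c_e$ for each arc $e$ leaving $v$. These nodes *belong to* $v$ and are called *active*. Let $n_0$ be the number of active nodes.

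Each active node $j$ has its own chain
$$\text{seed}\to\mathsf t_j\to j,$$
where the *trigger* $\mathsf t_j$ has $p_{\mathsf t_j}=\mu$. The chain of $\mathsf c_e$ continues to a fourth node $\mathsf o_e$ with $p_{\mathsf o_e}=q$. We call $e$ *open* if the arc $\mathsf c_e\to\mathsf o_e$ is present, and *closed* otherwise.

For all $v$, all $b\in B_v$ and all arcs $e=(v,w)$, we add the wires
$$\mathsf a_v\to b,\qquad b\to\mathsf c_e,\qquad \mathsf o_e\to\mathsf a_w .$$
Finally, we wire $\mathsf t_j$ to every active node outside the set
$$F_j=\begin{cases}\{\mathsf a_v\}\cup B_v,& j=\mathsf a_v,\\ \{\mathsf a_v\}\cup B_v\cup\{\mathsf c_e: e\text{ leaves }v\},& j\in B_v,\\ \{\mathsf a_v\}\cup B_v\cup\{\mathsf c_e,\mathsf a_w\},& j=\mathsf c_e,\ e=(v,w).\end{cases}$$
A trigger thus infects almost all active nodes outright. To first order in $\mu$, a change in $p_j$ then affects, among active nodes, only $j$ and its immediate successors.

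**Proposition 5.2.** *Put $\kappa_v=q(1-q)^{\Delta_v-1}$, and put $P_j=(1-q)^{\Delta_v}p_j$ for $j$ belonging to $v$. There are constants $C_i\in[0,n_0]$, computable in polynomial time for rational $q$, such that for every active $i$ and all $p\in[0,1]^{n_0}$,*
$$\bigl|\hat x_i-\mu\,(C_i+(Kp)_i)\bigr|\le n_0^2\mu^2 .\tag{8}$$
*Here the matrix $K$ is defined, for $b\in B_v$ and $e$ leaving $v$, by*
$$(Kp)_{\mathsf a_v}=P_{\mathsf a_v}+\kappa_v\!\!\sum_{e'\text{ enters }v}\!\!P_{\mathsf c_{e'}},\qquad (Kp)_b=P_b+P_{\mathsf a_v},\qquad (Kp)_{\mathsf c_e}=P_{\mathsf c_e}+\sum_{b'\in B_v}P_{b'}.\tag{9}$$

*Proof.* Suppose that $\mathsf t_j$ is the only trigger reached, where $j$ belongs to $v$. Let $\Sigma_j$ be the set of active nodes outside $F_j$. The conditional probability of reaching $i$ is $C_{ij}+K_{ij}p_j$. Here $C_{ij}$ is the probability that $\Sigma_j$ reaches $i$, and $K_{ij}$ is the probability that $j$ reaches $i$ while $\Sigma_j$ does not.

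For every arc $e'$ entering $v$, we have $\mathsf c_{e'}\in\Sigma_j$. If one of these arcs is open, then $\Sigma_j$ reaches $\mathsf a_v$ and hence $j$, so $j$ adds nothing.

With probability $(1-q)^{\Delta_v}$, all of these arcs are closed. Then $\Sigma_j$ reaches no node of $F_j$ that belongs to $v$, and $j$ adds the following active nodes.

- If $j=\mathsf a_v$, it adds itself and $B_v$.
- If $j\in B_v$, it adds itself and all $\mathsf c_e$ with $e$ leaving $v$.
- If $j=\mathsf c_e$ with $e=(v,w)$, it adds itself. It also adds $\mathsf a_w$ exactly when $e$ is the only open arc entering $w$. Since $w\ne v$, this has conditional probability $\kappa_w$.

This proves (9). Each $C_{ij}$ is the probability of an event involving at most four arcs of $H$. Set $C_i=\sum_jC_{ij}$.

Outcomes with no trigger contribute nothing to $\hat x_i$. Those with exactly one contribute $\mu(1-\mu)^{n_0-1}(C_i+(Kp)_i)$. The remaining ones contribute between $0$ and $n_0^2\mu^2/2$. Since $C_i+(Kp)_i\le n_0$, we obtain (8). ∎

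### C. Two Allocations with the Same Risks

**Theorem 5.3.** *For every $\alpha>0$ there are an undirected graph, a set of seeds, recovery rates $\delta_i$, and allocations $\beta\ne\beta'$ such that $\rho(\beta\vee\beta')<1+\alpha$ and $x_i(\beta)=x_i(\beta')$ for every $i\in\mathcal U$.*

*Proof.* We may assume $\alpha\le1$. Let $H$ be the directed cycle on two vertices and let $d=2$, so that $n_0=8$.

By (9), $K=(1-q)(I+M)$, where the weighted directed graph of $M$ has exactly four cycles. Each has length six and weight $q^2$, and any two share a node. Therefore
$$\det K=(1-q)^8(1-4q^2),$$
which is positive at $q=1/4$ and negative at $q=3/4$.

Since $\hat x_i$ is affine in each $p_j$, (8) gives $|\partial\hat x_i/\partial p_j-\mu K_{ij}|\le2n_0^2\mu^2$. Fix $\mu<1/4$ so small that the determinant of $[\partial\hat x_i/\partial p_j]$, over active $i$ and $j$, has the sign of $\det K$ at both values of $q$.

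We now let all parameters vary in the open box $\Omega$ defined as follows. The trigger probabilities lie in $(\mu/2,2\mu)$, the other $p_j$ lie in $(1/5,4/5)$, and each wire's $r,r'$ lie in $(1+\alpha/4,1+\alpha/2)$.

Let $G_\tau$ map $\Omega$ to the following risks in $\mathcal G_\tau$: those of the non-seed scheme nodes, and those of one entry node and one non-entry node in each clique. There are as many outputs as parameters. By symmetry within the cliques, $G_\tau$ determines the risks of all nodes.

By Proposition 5.1, $G_\tau$ converges pointwise to a smooth map $G$. The convergence is locally uniform, because $G_\tau$ is nondecreasing in every parameter and $G$ is continuous.

The components of $G$ are $p_{\mathsf t_j}$ at a trigger, $\hat x_j$ at an active node, and $p_{\mathsf o_e}\hat x_{\mathsf c_e}$ at $\mathsf o_e$. For a wire $(g,h)$ they are $\hat x_h\phi(r)$ and $\hat x_h(1-e^{-r'\phi(r)})$.

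Divide the component at $\mathsf o_e$ by $\hat x_{\mathsf c_e}$, and those of each wire by $\hat x_h$. The divisors are positive components of $G$ at active nodes, so this change of output coordinates preserves orientation. The resulting Jacobian is block triangular. Its diagonal blocks are an identity matrix, one triangular $2\times2$ block with positive diagonal for each wire, and the active block $[\partial\hat x_i/\partial p_j]$. Hence $\det DG$ takes both signs on $\Omega$.

So $G$ has degree $+1$ on one small ball and $-1$ on another, at the images of their centers. The same holds for $G_\tau$ when $\tau$ is large. By (K2), $G_\tau$ is not injective on $\Omega$.

Two points with the same image give $\beta\ne\beta'$ on the same graph and with the same recovery rates. Their entrywise maximum also lies in $\Omega$, so Proposition 5.1(a) gives $\rho(\beta\vee\beta')<1+\alpha$. ∎

With the box $[\beta\wedge\beta',\beta\vee\beta']$ and $y=x(\beta)$, both allocations solve Problem 2.1.

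### D. Computational Hardness

**Theorem 5.4.** *For every fixed $\alpha>0$, it is PPAD-hard to find a $1/n$-solution of Problem 2.1 for instances in $\mathcal M(1+\alpha)$.*

*Proof.* We may assume $\alpha\le1$. We reduce from (K3), passing through inverting threshold units as in [8], [9].

*Step 1: threshold units.* We construct a graph $H$ with thresholds $\theta_v$, and seek $z_v\in[0,1]$ such that
$$\sum_{u\to v}z_u\ge\theta_v+\tfrac14\ \Rightarrow\ z_v=0,\qquad \sum_{u\to v}z_u\le\theta_v-\tfrac14\ \Rightarrow\ z_v=1.\tag{10}$$
Each circuit variable is a vertex with threshold $1/2$. A NOR gate gives arcs from its inputs to its output. A PURIFY gate with input $u$ and outputs $v,w$ gives paths $u\to v'\to v$ and $u\to w'\to w$, through new vertices with $\theta_{v'}=1/4$ and $\theta_{w'}=3/4$. All in-degrees are one or two.

Read values in $(0,1)$ as $\bot$. Then (10) implies the NOR constraints. At a PURIFY gate, $z_u\in\{0,1\}$ gives $z_v=z_w=z_u$. Moreover, $z_u\ge1/2$ gives $z_v=1$, and $z_u\le1/2$ gives $z_w=0$. Thus any $z$ satisfying (10) solves the circuit.

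*Step 2: the epidemic instance.* Build the scheme for $H$ with $d=16$, $q=1/2$ and $\mu=1/(2000n_0^2)$. Then $\kappa_v\ge1/4$ and $\kappa_v\Delta_v=1/2$. Put $\varepsilon=\mu/2000$, and form $\mathcal G_\tau$ with $\tau=\lceil C_\alpha\sigma/\varepsilon\rceil$. Set all $r$ and $r'$ to one fixed admissible rational number.

Only the active nodes can be tuned; all other nodes have $\underline\beta_i=\bar\beta_i$. For active $j$, the interval of rates is the one corresponding to
$$P_j=(2+\xi_j)/16,\qquad \xi_j\in[-1,1].$$
This keeps $p_j$ in $[1/8,3/4]$, and $\beta_j$ is increasing in $\xi_j$.

Let $p^\circ$ correspond to $\xi=0$. For active $i$, set
$$y_i=\mu\bigl(C_i+(Kp^\circ)_i+\chi_i/16\bigr)\in[0,1],$$
where $\chi_{\mathsf a_v}=\kappa_v(2\theta_v-\Delta_v)$ and $\chi_i=0$ otherwise. The remaining tolerances are arbitrary.

The instance has polynomial size. Since $n\ge\tau^{20}$, all rates lie in $[1/n,n]$ and $1/n\le\varepsilon$. By Proposition 5.1(a), the instance belongs to $\mathcal M(1+\alpha)$.

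*Step 3: decoding.* Take a $1/n$-solution and its coordinates $\xi$. For $b\in B_v$ and $e$ leaving $v$, define
$$\Gamma_{\mathsf a_v}=\kappa_v\Bigl(\sum_{e'\text{ enters }v}\xi_{\mathsf c_{e'}}+\Delta_v-2\theta_v\Bigr),\qquad \Gamma_b=\xi_{\mathsf a_v},\qquad \Gamma_{\mathsf c_e}=\sum_{b'\in B_v}\xi_{b'} .$$
By (8), (9) and Proposition 5.1(b),
$$\Bigl|x_i-y_i-\frac\mu{16}(\xi_i+\Gamma_i)\Bigr|\le2\varepsilon .$$

Put $\eta=1/40$, so that $48\varepsilon/\mu\le\eta$. Condition (4) gives $\xi_i+\Gamma_i\le\eta$ if $\xi_i>-1$, and $\xi_i+\Gamma_i\ge-\eta$ if $\xi_i<1$. Writing $[\,\cdot\,]$ for the projection onto $[-1,1]$, we obtain
$$\bigl|\xi_i-[-\Gamma_i]\bigr|\le\eta.\tag{11}$$

Define
$$z_v=\tfrac12\Bigl(1+\Bigl[-\sum_{b\in B_v}\xi_b\Bigr]\Bigr).$$
By (11), $|\xi_{\mathsf c_e}-(2z_u-1)|\le\eta$ whenever $e$ leaves $u$.

Suppose that $\sum_{u\to v}z_u\ge\theta_v+1/4$. Then $\Gamma_{\mathsf a_v}\ge\kappa_v/2-\eta/2\ge1/8-\eta/2$. Applying (11) twice gives
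$$\xi_{\mathsf a_v}\le-\tfrac18+\tfrac32\eta,\qquad \xi_b\ge\tfrac18-\tfrac52\eta=\tfrac1{16}\quad(b\in B_v).$$
Since $|B_v|=16$, we get $z_v=0$. The other implication in (10) follows by reversing the signs. Hence $z$ solves the circuit. ∎

## VI. Conclusion

The stability condition that underlies the geometric programs of [1] also marks the worst-case boundary for assigning individual risks in the exact SIR process. An allocation with $\rho\le1$ is determined by its risks, and the constant one cannot be increased. On the Markovian class $\mathcal M(\bar\rho)$, a $1/n$-solution can be found in randomized polynomial time for every fixed $\bar\rho<1$, while finding one is PPAD-hard for every fixed $\bar\rho>1$. The networks in Section V are large and specially designed. Which natural families of graphs keep uniqueness above the threshold remains open.
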